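\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\irule}[3]{\dfrac{#1}{#2}\,\mbox{#3}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\bd}{\mathit{bd}_2}

\begin{document}
\title{Size, Introduction Rules, and Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We consider calculi given by finitely many rule schemes on ordinary
sequents, with neither cut propositions nor fresh atoms. We show that
Constructive Propositional Logic has no such calculus in which premises
are smaller than conclusions, however the symbols are weighted. If the
rules are derivable, the calculus must even copy arbitrarily large
propositions, whether it terminates or not. With primitive negation and
several conclusions, an intermediate logic has a size-decreasing
calculus whose rules are closed under substitution if and only if its
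depth is at most two.
\end{abstract}

\section{Introduction}

This paper asks which propositional logics can be decided by rules that
make sequents shorter.

Dowek and Jiang \cite{DowekJiang} call a rule an {\em introduction
rule} when it decreases a well-founded order, from conclusion to
premises. They call a finitely branching system of such rules an {\em
automaton}. All their examples but one compare sequents by size. The
exception is their system ${\cal D}$, in the style of Vorob'ev,
Hudelmaier, and Dyckhoff \cite{Vorobev,Hudelmaier,Dyckhoff}, whose
propositional part decides Constructive Propositional Logic. It has no
contraction rule, but it has rules such as
$$\irule{\Gamma, C \Rightarrow B, D \Rightarrow B \vdash C \qquad
         \Gamma, B \vdash G}
        {\Gamma, (C \vee D) \Rightarrow B \vdash G}
        {$\Rightarrow$-left$_\vee$}$$
that copy an arbitrary proposition $B$. This system is the last of a
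sequence ${\cal G}$, ${\cal K}$, ${\cal D}$, in which each system is
obtained from the previous one by {\em saturation}: some derivable
rules are added, and a rule involving contraction is dropped. Can one
more step of this kind remove the remaining copies? And can any other
choice of rules remove the exception?

We answer both questions negatively, and we determine the logics for
which the size order is sufficient. Our rules are schemes on two-sided
sequents, whose premises use only the meta-variables of the conclusion,
as finite branching requires. Their shape is otherwise arbitrary. They
may have several principal propositions and several contexts, test
sub-propositions for equality, and build propositions that do not occur
in the conclusion. We prove three results.
\begin{itemize}
\item A finite system of {\em derivable} schemes for Constructive
Propositional Logic must copy arbitrarily large propositions. No order
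and no termination property are assumed (Theorem \ref{thcopy}).
\item An intermediate logic has a finite system of schemes, closed
under substitution and decreasing some weighted size, if and only if it
contains the axiom $p \vee (p \Rightarrow (r \vee \neg r))$ of frames
of depth at most two. The systems we build use primitive negation and
several conclusions (Theorem \ref{thclass}).
\item Constructive Propositional Logic has no finite system decreasing
a weighted size, even if the schemes are merely {\em admissible} and
may require some propositions to be atomic (Theorem \ref{thint}).
\end{itemize}

The negative proofs all start from an unprovable sequent $M \Rightarrow
N \vdash q$, in which no atom occurs twice, and from a substitution
that makes it provable. The substitution acts too deep for a rule to
see it. So the last rule of a proof of the substituted sequent also
applies to the unprovable one, and one of its premises must inherit the
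unprovability. By perturbing a valuation, we show that, unless the rule
makes a copy, this premise still contains the whole implication $M
\Rightarrow N$, possibly rewritten. Hence it is not smaller. For
derivable rules the argument can be iterated, and no axiom is ever
reached.

Two ways of obtaining constructive proofs of linear depth are known.
Hudelmaier \cite{Hudelmaier} abbreviates the copied propositions by
fresh atoms. Ferrari, Fiorentini, and Fiorino \cite{FFF} add a third
multiset to sequents. Our results show that, to decrease size, some
such extension of the format is necessary. The lower bound of Buss and
Iemhoff \cite{BussIemhoff} on the depth of cut-free proofs concerns one
calculus, Gentzen's. The non-existence theorems of Iemhoff
\cite{Iemhoff} and of Akbar Tabatabai and Jalali \cite{ATJ} concern
classes of calculi, but they restrict the shape of the rules and rely
on a failure of uniform interpolation, a property that Constructive
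Propositional Logic enjoys \cite{Pitts}. On the positive side,
terminating calculi for the logics of depth two that have interpolation
are given in \cite{AFM,Fiorino}. These are called duplication-free
because they do not reuse the principal proposition, which is a weaker
requirement than ours.

The paper is organized as follows. Section \ref{secschemes} defines
schemes, copies, and sizes. Section \ref{seclinear} introduces the
sequents and the key lemma used in all the negative results. Section
\ref{secderivable} deals with derivable rules. Automata for the logics
of depth two are built in Section \ref{secdepthtwo}, and admissible
rules are treated in Section \ref{secadmissible}.

\section{Schemes, Copies, and Sizes}
\label{secschemes}

\subsection{Schemes and Systems}

Propositions are built from an infinite set of atoms with $\top$,
$\bot$, $\neg$, $\wedge$, $\vee$, and $\Rightarrow$. The negative
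results hold, with the same proofs, if $\neg A$ is instead an
abbreviation for $A \Rightarrow \bot$. By a {\em sub-proposition} we
always mean an occurrence. Its {\em depth} is the number of connectives
above it. The {\em height} of a proposition is the greatest depth of
its sub-propositions.

A {\em sequent} $\Gamma \vdash \Delta$ is a pair of finite multisets of
propositions. We often read it as the proposition $\bigwedge \Gamma
\Rightarrow \bigvee \Delta$, with some fixed bracketing, the empty
conjunction being $\top$ and the empty disjunction $\bot$. The symbols
added by this reading never count in depths or sizes. The only
implication added is the outermost one.

We write $\Int$ for Constructive Propositional Logic. An {\em
intermediate logic} is a set of propositions, lying between $\Int$ and
Classical Logic, and closed under substitution and modus ponens.

\begin{definition}[Scheme, System]
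A {\em scheme} is formed with finitely many premises and a conclusion.
These are sequents written without atoms, using meta-variables of three
sorts: for propositions, for atoms, and for multisets. Each
meta-variable of a premise must occur in the conclusion. An {\em
instance} is obtained by giving each meta-variable a value of its sort.

A scheme is {\em pure} if it has no meta-variable for atoms, so that
its instances are closed under substitution. Its {\em depth} is the
greatest height of a proposition written in its conclusion. A {\em
system} is a set of schemes. It is {\em bounded} if their depths are
bounded, in particular if it is finite.
\end{definition}

The condition on meta-variables holds in every finitely branching
system: without it, one conclusion would have infinitely many lists of
premises.

\begin{definition}[Admissible scheme, Derivable scheme]
Let $L$ be an intermediate logic. A scheme is {\em admissible} in $L$
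if each instance whose premises are in $L$ has its conclusion in $L$.
It is {\em derivable} in $L$ if, for each instance with premises $T_1,
..., T_m$ and conclusion $T$, the proposition $(T_1 \wedge ... \wedge
T_m) \Rightarrow T$ is in $L$. A {\em system for $L$} is a system of
admissible schemes that proves all the sequents of $L$ that have
exactly one proposition on the right.
\end{definition}

This covers both single-conclusion and multiple-conclusion calculi. An
admissible scheme is derivable as soon as some multiset meta-variable
$\Gamma$ occurs exactly once in each of its sequents, on the left.
Indeed, adding $T_1, ..., T_m$ to the value of $\Gamma$ makes the
premises provable. Thus all the propositional rules of ${\cal G}$,
${\cal K}$, and ${\cal D}$ are derivable.

\begin{example}
\label{exadmissible}
The scheme
$$\irule{A \Rightarrow C \vdash P \qquad B \Rightarrow C \vdash P}
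        {(A \wedge B) \Rightarrow C \vdash P}{$P$ atomic}$$
is admissible in $\Int$. Proofs of its premises in ${\cal K}$ must end
with the left rule of implication. This gives $A \Rightarrow C \vdash
A$, $B \Rightarrow C \vdash B$, and $C \vdash P$, and the rule
$\Rightarrow$-left$_\wedge$ of ${\cal D}$ applies. The scheme is not
derivable: take a root with two leaves, where $A$ holds at one leaf,
$B$ at the other, $P$ at the leaves only, and $C$ nowhere.
\end{example}

\subsection{Copies and Sizes}

\begin{definition}[Copy]
A scheme {\em duplicates} a meta-variable if this meta-variable has
more occurrences in some one premise than in the conclusion. An
instance {\em copies} a proposition if this proposition is the value,
or a member of the value, of a duplicated meta-variable.
\end{definition}

Sharing a context between several premises is not a copy.

\begin{definition}[Size, Decreasing scheme]
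A {\em size} is given by a positive integer weight for each of $\top$,
$\bot$, $\neg$, $\wedge$, $\vee$, $\Rightarrow$, and one for all the
atoms. The size of a sequent is the sum of the weights of the symbols
of its propositions. A scheme is {\em decreasing} if, in all its
instances, each premise has a smaller size than the conclusion.
\end{definition}

So a finite system is an automaton for the order induced by a size
exactly when its schemes are decreasing. A decreasing scheme duplicates
only meta-variables for atoms, since the others can be given values of
arbitrarily large size.

\section{Linear sequents}
\label{seclinear}

\subsection{Hiding atoms}

A {\em read-once term} is a proposition built from atoms with $\wedge$
and $\vee$, in which no atom occurs twice. It defines a monotone
Boolean function. A {\em clause} of the term is a minimal set of atoms
whose falsity makes it false. A {\em monomial} is a minimal set of
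atoms whose truth makes it true. The clauses of a conjunction are those
of its two members, and the clauses of a disjunction are the unions of
a clause of each member. Monomials are dual. In particular, each atom
of the term belongs to a clause and to a monomial.

Let $M$ and $N$ be read-once terms with disjoint sets of atoms $X$ and
$Y$, and let $q$ be another atom. The atoms of $X \cup Y$ are called
{\em hidden}. We let
$$K = (M \Rightarrow N) \qquad\qquad T_0 = (K \vdash q)$$
and define the substitution $\sigma$ by
$$\sigma x = x \vee K ~~(x \in X) \qquad
  \sigma y = y \wedge q ~~(y \in Y) \qquad \sigma q = q$$

\begin{lemma}
\label{provable}
The sequent $\sigma T_0$ is in $\Int$.
\end{lemma}

\begin{proof}
By distributivity, $\sigma K$ is equivalent to $(M \vee K) \Rightarrow
(N \wedge q)$. This hypothesis yields $M \Rightarrow N$, that is $K$.
Used a second time, it yields $q$. \qed
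\end{proof}

\begin{definition}[Linear sequent, Deep sequent]
A sequent is {\em linear} if its atoms are in $X \cup Y \cup \{q\}$ and
no hidden atom occurs twice in it. It is {\em $n$-deep} if all the
occurrences of hidden atoms have depth at least $n$.
\end{definition}

The atom $q$ may occur any number of times in a linear sequent.

\begin{lemma}[Lifting]
\label{lifting}
Let $T$ be linear and $n$-deep. Consider an instance, with conclusion
$\sigma T$, of a scheme of depth at most $d < n$. It is the image by
$\sigma$ of an instance of the same scheme with conclusion $T$. If the
former copies no proposition of height at least $n-d$, then the
premises of the latter are linear.
\end{lemma}

\begin{proof}
No proposition $\sigma G$ is a hidden atom, while, for $z$ hidden, the
left member of $\sigma z$ is $z$. So $\sigma z = \sigma G$ implies $G =
z$. By induction, $\sigma$ is injective on propositions, hence on
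multisets.

The sequents $T$ and $\sigma T$ have the same symbols at depths less
than $n$. So each occurrence of a meta-variable in the conclusion
matches the image of a sub-multiset of one side of $T$, or of a
sub-proposition of $T$ of depth at most $d$. By injectivity, all the
occurrences of a meta-variable give the same preimage. The preimage of
an atom is an atom. These preimages define the required instance.

If this instance copies $G$, then $\sigma G$, hence $G$, has height
less than $n-d$. As $G$ occurs in $T$ at depth at most $d$, it contains
no hidden atom. Thus no hidden atom has more occurrences in a premise
than in $T$. \qed
\end{proof}

\subsection{Ties}

A {\em valuation} $v$ maps $X \cup Y \cup \{q\}$ to the Heyting algebra
$0 < a < b < 1$. Conjunction and disjunction are minimum and maximum.
The value $v(G \Rightarrow H)$ is $1$ if $v(G) \leq v(H)$, and $v(H)$
otherwise, and $v(\neg G) = v(G \Rightarrow \bot)$. A valuation can be
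seen as a Kripke model on a chain of three worlds, where the values
$0$, $a$, $b$, $1$ mean that a proposition is forced at zero, one, two,
or three worlds.

\begin{definition}[Good valuation]
A valuation $v$ is {\em good} if $v(K) \leq v(x)$ for all $x$ in $X$,
and $v(y) \leq v(q)$ for all $y$ in $Y$.
\end{definition}

If $v$ is good, then $v(\sigma G) = v(G)$ for all $G$. The use of a
substitution that fixes a class of models is familiar from unification
theory \cite{Ghilardi}.

For the rest of this section, consider a valuation $w$ with values in
$\{0,a,1\}$, and a proposition $T$ in which no atom of value $a$ occurs
twice. We write $w^+$ for $w$ with $a$ replaced by $1$. This
replacement is a morphism, so $w^+(G) = 1$ if and only if $w(G) \neq
0$. For a set $Z$ of atoms of value $a$, we write $w^Z$ for $w$ with
the atoms of $Z$ raised to $b$.

\begin{definition}[Open sub-proposition, Trace, Tie]
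A sub-proposition $G$ of $T$ is {\em open} if $w(G) = a$. Its {\em
trace} $\widehat{G}$ is then the read-once term defined as follows.
\begin{itemize}
\item An open atom is its own trace.
\item If $G$ is a conjunction or a disjunction of two open
propositions, its trace is the conjunction or the disjunction of their
traces.
\item Otherwise, $G$ has exactly one open immediate sub-proposition,
the values being $a \wedge 1$, $a \vee 0$, their symmetric forms, or $1
\Rightarrow a$. The trace of $G$ is that of this sub-proposition.
\end{itemize}
A {\em tie} is a sub-proposition $G \Rightarrow H$ whose two sides are
open. A set $Z$ is {\em compatible} if $w^Z(\widehat{G}) \leq
w^Z(\widehat{H})$ for each tie $G \Rightarrow H$.
\end{definition}

An atom is in $\widehat{G}$ exactly when it occurs in $G$ and all the
sub-propositions on the path from it to $G$ are open. Call an open
sub-proposition {\em maximal} if it has no open parent. The traces of
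distinct maximal open sub-propositions have no atom in common. A tie
has value $1$, so its sides are maximal.

\begin{lemma}[Perturbation]
\label{perturbation}
If $Z$ is compatible, then $w^Z(G) = w^Z(\widehat{G}) \in \{a,b\}$ for
each open sub-proposition $G$ of $T$, and $w^Z(G) = w(G)$ for the
others.
\end{lemma}

\begin{proof}
By induction on $G$. Negation, and a binary connective with one
argument in $\{0,1\}$, treat $a$ and $b$ alike: they return either the
argument itself or one same element of $\{0,1\}$. The case of a
conjunction or a disjunction of two open propositions follows from the
definition of the trace. A tie keeps the value $1$ by compatibility.
\qed
\end{proof}

Let $\alpha$ and $\beta$ be disjoint nonempty sets of atoms of value
$a$. A subset of $\alpha \cup \beta$ is {\em separating} if it meets
$\alpha$ and does not contain the whole of $\beta$. A tie $G
\Rightarrow H$ is {\em full} if $\widehat{G}$ is a disjunction of all
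the atoms of $\alpha$, and $\widehat{H}$ a conjunction of all the atoms
of $\beta$, in any order and bracketing.

\begin{lemma}[Key lemma]
\label{key}
Assume that the traces of the sides of ties have all their atoms in
$\alpha \cup \beta$. Then some separating set is compatible, or $T$
contains a full tie.
\end{lemma}

\begin{proof}
Assume no separating set is compatible. Let $x \in \alpha$ and $y \in
\beta$. The set $\{x\}$ is separating. So there is a tie $G \Rightarrow
H$ such that $x$ occurs in $\widehat{G}$, and raising $x$ alone gives
$\widehat{G}$ the value $b$.

Let $Z$ contain $x$ and the atoms of $\widehat{H}$ other than $y$. It
is separating, and it does not meet the traces of the sides of any
other tie. So $w^Z(\widehat{H}) = a$. Thus $y$ occurs in $\widehat{H}$,
and $\widehat{H}$ keeps the value $a$ when all its other atoms are
raised.

This tie is determined by $x$ alone, and also by $y$ alone. Hence it is
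the same for all pairs, and the atoms of $\widehat{G}$ and
$\widehat{H}$ are exactly those of $\alpha$ and $\beta$ respectively.
Raising a single atom cannot raise a conjunction in a read-once term,
so $\widehat{G}$ contains no conjunction. Dually, $\widehat{H}$
contains no disjunction. \qed
\end{proof}

We shall mostly apply these lemmas to the following valuations. For a
clause $\alpha$ of $M$ and a monomial $\beta$ of $N$, the valuation
$w_{\alpha,\beta}$ maps $\alpha \cup \beta$ to $a$, the rest of $X$ to
$1$, the rest of $Y$ to $0$, and $q$ to $1$. It gives both $M$ and $N$
the value $a$.

\begin{lemma}
\label{good}
If $w = w_{\alpha,\beta}$, then $w^+$ is good, and so is $w^Z$ for each
separating $Z$.
\end{lemma}

\begin{proof}
The valuation $w^+$ maps $X$ and $q$ to $1$. By minimality of $\alpha$
and $\beta$, we have $w^Z(M) = b$ and $w^Z(N) = a$. So $w^Z(K) = a \leq
w^Z(x)$ for all $x$ in $X$, and $w^Z(q) = 1$. \qed
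\end{proof}

\section{Derivable rules: copies cannot be eliminated}
\label{secderivable}

In this section, $M$ and $N$ are complete binary trees of height $n
\geq 1$, whose levels are alternately labeled with $\vee$ and $\wedge$,
starting with $\vee$ at the root. We write $S_n$ for the provable
sequent $\sigma T_0$.

The first lemma is a case of the uniqueness of read-once
representations \cite{Gurvich,KLNSW}. We include its short proof.

\begin{lemma}
\label{readonce}
If a read-once term has the same atoms and defines the same Boolean
function as $M$, then all its atoms have depth at least $n$. The same
holds for $N$.
\end{lemma}

\begin{proof}
Call the smallest sub-term containing two distinct atoms their {\em
junction}. It is a disjunction if and only if the two atoms belong to a
common clause. So its connective depends only on the Boolean function.

Fix $x$ and choose $x_1, ..., x_n$ such that, in $M$, the junction of
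$x$ and $x_i$ is the $i$-th ancestor of $x$. Let $J_i$ be the junction
of $x$ and $x_i$ in the other term. The connectives of $J_i$ and
$J_{i+1}$ differ, so one of these sub-terms strictly contains the
other. If $J_i$ contained $J_{i+1}$, it would be the junction of $x_i$
and $x_{i+1}$. But in $M$ that junction is the $(i+1)$-th ancestor of
$x$, which has the other connective. So $J_1, ..., J_n$ is a strictly
increasing sequence of ancestors of $x$. \qed
\end{proof}

\begin{definition}[Fan]
A {\em fan} is a frame formed with a root placed below finitely many
disjoint chains of three worlds. For a nonempty set $U$ of valuations,
the model $F(U)$ is the fan with one chain for each element of $U$, and
a root that forces no atom.
\end{definition}

Let $W$ be the set of all the valuations $w_{\alpha,\beta}$. The root
of $F(W)$ does not force $M$, and $K$ has value $1$ on each chain. So
the root forces $K$ but not $q$, and $T_0$ is not valid in $F(W)$.

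\begin{lemma}[Rigidity]
\label{rigidity}
Let $T$ be a linear sequent that is not valid in $F(W)$, and such that
$\sigma T$ is valid in all fans. Then $T$ is $n$-deep.
\end{lemma}

\begin{proof}
We read $T$ as a proposition. Call a sub-proposition {\em stable} if it
has value $1$ for all $w$ in $W$. Let $U$ be the set of the good
valuations that give the value $1$ to $q$ and to all the stable
sub-propositions. By Lemmas \ref{perturbation} and \ref{good}, for each
$w$ in $W$, the set $U$ contains $w^+$, and it contains $w^Z$ for each
compatible separating $Z$. Call a sub-proposition {\em critical} if it
is not stable, but has value $1$ for all $u$ in $U$.

\medskip
\noindent {\em Step 1. If $G$ is critical, $w \in W$, and $w(G) \neq
1$, then $G$ is open for $w$. If it is moreover maximal, it is a side
of a full tie for $w$.}

As $w^+(G) = 1$, we have $w(G) = a$. A compatible separating set $Z$
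would give an element $w^Z$ of $U$ with $w^Z(G) \neq 1$. So, by Lemma
\ref{key}, there is a full tie. The traces of its sides contain all the
atoms of value $a$. Hence these sides are the only maximal open
sub-propositions.

In particular $T$, which has no parent, is not critical.

\medskip
\noindent {\em Step 2. There is a stable sub-proposition $G \Rightarrow
H$ with $G$ critical.}

Assume there is none. We prove, by induction on a non-critical
sub-proposition $A$, that the root of $F(W)$ forces $A$ if and only if
the root of $F(U)$ forces $\sigma A$. Recall that $u(\sigma A) = u(A)$
for $u$ in $U$.

If $A$ is not stable, then $A$ fails on some chain of $F(W)$ and, as it
is not critical, $\sigma A$ fails on some chain of $F(U)$. So neither
is forced at the root.

If $A$ is stable, then $A$ and $\sigma A$ hold on all the chains of the
respective models, and $A$ is not a hidden atom. The cases of $q$ and
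$\top$ are immediate. For a compound $A$, forcing at the root is then
determined by that of the immediate sub-propositions at the root. If
none of them is critical, we use the induction hypothesis. If one is,
then by Step 1 the proposition $A$ is a tie $G \Rightarrow H$ for some
$w$. So $G$ is not stable and, by assumption, not critical. By the
previous case, $G$ and $\sigma G$ are not forced at the roots. Hence
$A$ and $\sigma A$ both are.

For $A = T$, this contradicts the hypotheses of the lemma. From now on
we fix such a sub-proposition $G \Rightarrow H$.

\medskip
\noindent {\em Step 3. The sub-proposition $G \Rightarrow H$ is a full
tie for every $w$ in $W$.}

Let $W'$ be the set of the $w$ in $W$ such that $w(G) \neq 1$. It is
not empty and, by Step 1, $G \Rightarrow H$ is a full tie for each of
its elements. Let $w = w_{\alpha,\beta}$ be in $W'$, and let $w' =
w_{\alpha',\beta'}$ be such that $\alpha'$ meets $\alpha$. We prove
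that $w'$ is in $W'$.

Otherwise $w'(G) = 1$, hence $w'(H) = 1$ by stability. Let $h$ be the
embedding of Heyting algebras that maps $0, a, 1$ to $0, b, 1$. Let $u$
agree with $w'$ on the atoms of $H$, and with $h \circ w$ on the other
atoms. The valuation $u$ agrees with $w'$ on the sub-propositions of
$H$. By linearity, it agrees with $h \circ w$ on those disjoint from
$H$. As $u(H) = 1$, it also agrees with $h \circ w$ on $G \Rightarrow
H$, hence on the ancestors of $G \Rightarrow H$. So $u$ gives the value
$1$ to all the stable sub-propositions, and $u(G) = b$.

Moreover $u$ is good. The atoms of $\beta$ are in $H$, so $u(y) \leq a$
for all $y$ in $Y$, and $u(N) \leq a$. We have $u(x) \geq a$ for all
$x$ in $X$. The atoms of $\alpha$ are in $G$, so equality holds only
for atoms of $\alpha' \setminus \alpha$. This is a proper subset of the
clause $\alpha'$, so $u(M) \geq b$. Hence $u(K) = u(N) \leq a \leq
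u(x)$ for all $x$.

Thus $u$ is in $U$ and $u(G) \neq 1$, although $G$ is critical. This
contradiction shows that $w'$ is in $W'$.

Now $M$ is a disjunction $M_1 \vee M_2$. Any two of its clauses have
the forms $\alpha_1 \cup \alpha_2$ and $\alpha'_1 \cup \alpha'_2$, with
$\alpha_i$ and $\alpha'_i$ clauses of $M_i$, and both meet the clause
$\alpha_1 \cup \alpha'_2$. Therefore $W' = W$.

\medskip
\noindent {\em Step 4. The hidden atoms have depth at least $n$ in $G$
and $H$.}

Each atom of $X$ is in a clause of $M$. So, by Step 3, it occurs in
$G$, and the whole path from it to $G$ is open for some $w$. The same
holds for $Y$ and $H$. In particular, no sub-proposition on these paths
is stable, and the paths cross no negation and no left-hand side of an
implication.

If a node on these paths has two children containing hidden atoms, it
is thus a conjunction or a disjunction. If it has only one, the other
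child has a constant value, $0$ or $1$, for the valuations that map $q$
to $1$. The node and its first child are both open for some $w$, so
they have equal values for all such valuations. Erasing the nodes of
this second kind, with their constant children, we get read-once terms
$M'$ on $X$ and $N'$ on $Y$ such that $v(G) = v(M')$ and $v(H) = v(N')$
whenever $v(q) = 1$.

We compare these terms with $M$ and $N$, as Boolean functions. For all
$\alpha$ and $\beta$, we have $w_{\alpha,\beta}(M') =
w_{\alpha,\beta}(N') = a$. So the falsity of a clause of $M$ makes $M'$
false, and the truth of a monomial of $N$ makes $N'$ true. Hence $M'
\leq M$ and $N \leq N'$.

Conversely, let $v$ map $q$ to $1$ and the hidden atoms into $\{a,b\}$,
with $v(M) = b$ and $v(N) = a$. It is good. Assume $v(G \Rightarrow H)
= 1$. A stable sub-proposition either has no hidden atom, or has all of
them inside its sub-proposition $G \Rightarrow H$. So it has the same
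value for $v$ as for the elements of $W$. Then $v$ is in $U$, which is
impossible since $v(G) = v(M') \neq 1$. Therefore $v(G \Rightarrow H)
\neq 1$, that is $v(M') = b$ and $v(N') = a$. As $v$ is chosen
independently on $X$ and on $Y$, we get $M \leq M'$ and $N' \leq N$.

By Lemma \ref{readonce}, the hidden atoms have depth at least $n$ in
$M'$ and $N'$, hence in $G$ and $H$.

\medskip
Finally, for $v$ as above, $v(T) = v(\sigma T) = 1$. So $G \Rightarrow
H$ is not $T$ itself. It thus lies within one proposition of the
sequent, and $T$ is $n$-deep. \qed
\end{proof}

\begin{theorem}[Unavoidable copies]
\label{thcopy}
Let $L$ be $\Int$, or any intermediate logic valid in all fans.
Consider a system whose schemes are derivable in $L$ and have depth at
most $d$. For $n > d$, every proof of $S_n$ in this system copies a
proposition of height at least $n - d$. Hence a bounded system of
derivable schemes for $L$ must copy propositions of unbounded height.
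\end{theorem}

\begin{proof}
Assume that a proof of $S_n$ makes no such copy. We build an infinite
branch $\sigma T_0, \sigma T_1, ...$ in this proof, where each $T_i$ is
linear, $n$-deep, and not valid in $F(W)$. The sequent $T_0$ has these
properties.

By Lemma \ref{lifting}, the step that proves $\sigma T_i$ is the image
of an instance with conclusion $T_i$ and linear premises. The scheme is
derivable in $L$, and $L$ is valid in $F(W)$. So one of these premises,
$T_{i+1}$, is not valid in $F(W)$. The sequent $\sigma T_{i+1}$ has a
proof, so it is in $L$ and valid in all fans. By Lemma \ref{rigidity},
$T_{i+1}$ is $n$-deep.

This contradicts the finiteness of the proof. The last assertion
follows from Lemma \ref{provable}. \qed
\end{proof}

Therefore no saturation of the propositional part of ${\cal D}$ with
finitely many derivable schemes makes it possible to drop the rules
that copy, or to restrict the copies to atoms. The theorem also applies
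to the logic of the frames of depth at most $k$, for each $k \geq 4$,
where the depth of a frame is the greatest number of worlds in a chain.

\section{From depth two to automata}
\label{secdepthtwo}

We now turn to the logics that contain the proposition
$$\bd = p \vee (p \Rightarrow (r \vee \neg r))$$
A {\em fork} is a frame formed with a root below $k \geq 1$ leaves. Let
$L_k$ be the logic of the fork with $k$ leaves, and $L_\infty$ that of
all finite forks. The intermediate logics containing $\bd$ are exactly
Classical Logic and the logics $L_k$, for $1 \leq k \leq \infty$
\cite{HosoiOno,CZ}.

A model {\em refutes} $\Gamma \vdash \Delta$ if its root forces all the
propositions of $\Gamma$ and none of $\Delta$. A sequent is in $L_k$ if
and only if no model on the corresponding forks refutes it, because a
failure at a leaf gives a failure at the root of a constant model. In
particular, $\Gamma \vdash {}$ is in $L_k$ if and only if $\Gamma$ is
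classically unsatisfiable.

The useful property of forks is that the root forces $\neg\neg B$
exactly when all the other worlds force $B$. In the calculus of
\cite{FFF}, the third multiset expresses this. Here a double negation
does, and we can reuse the analysis of an implication into three cases
made in that calculus.

\begin{figure}[t]
\noindent\framebox{\parbox{0.97\textwidth}{\small
$$\irule{}{\Gamma, A \vdash A, \Delta}{axiom} \qquad
  \irule{}{\Gamma, \bot \vdash \Delta}{} \qquad
  \irule{}{\Gamma \vdash \top, \Delta}{} \qquad
  \irule{\Gamma \vdash {}}{\Gamma \vdash A, \Delta}{drop}$$
$$\irule{\Gamma, A, B \vdash \Delta}{\Gamma, A \wedge B \vdash \Delta}{}
  \qquad
  \irule{\Gamma \vdash A, \Delta \quad \Gamma \vdash B, \Delta}
        {\Gamma \vdash A \wedge B, \Delta}{}$$
$$\irule{\Gamma, A \vdash \Delta \quad \Gamma, B \vdash \Delta}
        {\Gamma, A \vee B \vdash \Delta}{}
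  \qquad
  \irule{\Gamma \vdash A, B, \Delta}{\Gamma \vdash A \vee B, \Delta}{}$$
$$\irule{\Gamma, A \vdash B, \Delta \quad
         \Gamma \vdash \neg(A \wedge \neg B), \Delta}
        {\Gamma \vdash A \Rightarrow B, \Delta}{$\Rightarrow$-right}$$
$$\irule{}{\Gamma, A, \neg A \vdash {}}{} \qquad
  \irule{}{\Gamma, \neg\top \vdash {}}{} \qquad
  \irule{\Gamma, A \vdash {}}{\Gamma, \neg\neg A \vdash {}}{} \qquad
  \irule{\Gamma, \neg A \vdash {} \quad \Gamma, B \vdash {}}
        {\Gamma, A \Rightarrow B \vdash {}}{}$$
$$\irule{\Gamma, \neg A \vdash {} \quad \Gamma, \neg B \vdash {}}
        {\Gamma, \neg(A \wedge B) \vdash {}}{} \qquad
  \irule{\Gamma, \neg A, \neg B \vdash {}}
        {\Gamma, \neg(A \vee B) \vdash {}}{} \qquad
  \irule{\Gamma, A, \neg B \vdash {}}
        {\Gamma, \neg(A \Rightarrow B) \vdash {}}{}$$
}}
\caption{The rules common to all the systems ${\cal B}_k$\label{common}}
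\end{figure}

The system ${\cal B}_k$ contains the rules of Figure \ref{common} and
the following {\em merge} and {\em leaf} rules. For finite $k$, let $e
= 2^k + 1$, the number of upward closed sets of worlds in the fork.

\medskip
\noindent {\em Merge rules.} For finite $k$ there are two, with
conclusions
$$\Gamma, A_0 \Rightarrow B_0, ..., A_e \Rightarrow B_e \vdash \Delta
\qquad \mbox{and} \qquad
\Gamma \vdash \neg A_0, ..., \neg A_e, \Delta$$
Each has one premise for each pair $i < j$. This premise is obtained by
replacing the $i$-th and $j$-th displayed propositions by $(A_i \vee
A_j) \Rightarrow (B_i \wedge B_j)$ in the first rule, and by $\neg(A_i
\wedge A_j)$ in the second. The system ${\cal B}_\infty$ has no merge
rule.

\medskip
\noindent {\em Leaf rules.} Consider a conclusion
\begin{equation}
\label{leaf}
\Gamma, A_1 \Rightarrow B_1, ..., A_m \Rightarrow B_m \vdash
\neg C_{m+1}, ..., \neg C_{m+l}, \Delta
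\end{equation}
and let $I = \{1, ..., m+l\}$. For $J \subseteq I$, let $\Gamma_J$ be
its left-hand side, with $A_i \Rightarrow B_i$ replaced by $\neg A_i$
for each $i \leq m$ in $J$, and with $C_i$ added for each $i > m$ in
$J$. Given a family ${\cal J}$ of nonempty subsets of $I$, the leaf
rule has the following premises:
\begin{itemize}
\item[(i)] for each $i \leq m$, the conclusion with $A_i \Rightarrow
B_i$ replaced by $B_i$;
\item[(ii)] for each $i \leq m$, the conclusion with $A_i \Rightarrow
B_i$ replaced by $\neg\neg B_i$, and $A_i$ added on the right;
\item[(iii)] for each $J$ in ${\cal J}$, the sequent $\Gamma_J \vdash
{}$.
\end{itemize}
For finite $k$, we take this rule for all $m, l \leq e$ and all the
families ${\cal J}$ with the following {\em covering property}:
whenever $I$ is the union of $k$ possibly empty sets, one of them
includes a member of ${\cal J}$. For $k = \infty$, we take only the two
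rules with $m + l = 1$ and ${\cal J} = \{I\}$, that is
$$\irule{\Gamma, B \vdash \Delta \quad
         \Gamma, \neg\neg B \vdash A, \Delta \quad
         \Gamma, \neg A \vdash {}}
        {\Gamma, A \Rightarrow B \vdash \Delta}{}
\qquad
  \irule{\Gamma, C \vdash {}}{\Gamma \vdash \neg C, \Delta}{}$$

Each system ${\cal B}_k$ is finite and pure. Its schemes are decreasing
when $\neg$, $\vee$, $\Rightarrow$ have weights $2$, $3$, $6$, and all
the other symbols have weight $1$. For instance, the merge rules
replace connectives of total weights $12$ and $4$ by connectives of
total weights $10$ and $3$. The second premise of $\Rightarrow$-right
replaces $6$ by $5$, the premises (ii) replace $6$ by $4$, and the rule
for $\neg(A \vee B)$ replaces $5$ by $4$. The premises (iii) are
smaller because $J$ is not empty.

\begin{lemma}[Soundness and Completeness]
\label{bk}
The system ${\cal B}_k$ proves exactly the sequents of $L_k$.
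\end{lemma}

\begin{proof}
For soundness, we check that if the conclusion of a rule can be
refuted, so can one of its premises. This is routine for Figure
\ref{common}. For $\Rightarrow$-right, note that the root forces
$\neg(A \wedge \neg B)$ exactly when all the leaves force $A
\Rightarrow B$. For a merge rule, two of the $e+1$ propositions $A_i$
are forced at the same worlds, and the corresponding premise is
refuted.

Assume that a model refutes (\ref{leaf}), but none of the premises (i)
and (ii). Let $i \leq m$. By (i), the root does not force $B_i$, so it
does not force $A_i$. By (ii), some leaf does not force $B_i$, so this
leaf forces $\neg A_i$. For $i > m$, some leaf forces $C_i$. Associate
with each leaf the set of the indices $i$ for which it forces $\neg
A_i$ or $C_i$. These sets cover $I$, so one of them includes some $J$
in ${\cal J}$. Then $\Gamma_J$ is satisfiable, and a premise (iii) can
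be refuted.

For completeness, as the rules are decreasing, it is enough to show
that each sequent $\Sigma \vdash \Pi$ of $L_k$ is the conclusion of an
instance whose premises are in $L_k$.

Assume first that $\Sigma$ is classically unsatisfiable. If $\Pi$ is
not empty, we use the drop rule. If it is, we use the left rules of
Figure \ref{common}, which form the usual complete tableau calculus for
classical unsatisfiability.

Assume now that $\Sigma$ is satisfiable. The axiom rule, the rules for
$\bot$, $\top$, $\wedge$, and $\vee$, the rule $\Rightarrow$-right, and
the merge rules are invertible: a model refuting a premise refutes the
conclusion. So we may assume that none of them applies. Then the
sequent has the form (\ref{leaf}), with $m, l \leq e$ if $k$ is finite.
The multiset $\Gamma$ contains only atoms, negations, and $\top$, the
multiset $\Delta$ contains only atoms and $\bot$, and no atom is a
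member of both. The sequents (i) and (ii) are in $L_k$, since a model
refuting one of them refutes (\ref{leaf}). Let ${\cal J}$ be the family
of the sets $J$ such that $\Gamma_J$ is unsatisfiable. These sets are
nonempty, as $\Gamma_\emptyset = \Sigma$.

If $k$ is finite and ${\cal J}$ has the covering property, or if $k =
\infty$ and ${\cal J}$ contains a singleton, then a leaf rule applies
with premises in $L_k$.

Otherwise, $I$ is a union of sets $J$ with $\Gamma_J$ satisfiable: $k$
such sets if $k$ is finite, and the empty set and the singletons if $k
= \infty$. Build a fork with one leaf for each of these sets, carrying
a classical model of $\Gamma_J$. Let the root force exactly the atoms
that are members of $\Gamma$. Each leaf satisfies $\Sigma$, so this is
a Kripke model and its root forces $\Gamma$. Each $A_i$ fails at some
leaf, hence at the root, so the root forces $A_i \Rightarrow B_i$. Each
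$C_i$ holds at some leaf, so the root does not force $\neg C_i$. It
forces no member of $\Delta$ either. The sequent is refuted, a
contradiction. \qed
\end{proof}

\section{Negative results for admissible rules}
\label{secadmissible}

An admissible scheme need not preserve validity in $F(W)$. So we now
select a premise with a second substitution $\tau$, instead of a model.
To rule out decreasing schemes, examining the last step of a proof is
sufficient.

In this section, $M$ and $N$ are complete binary trees of height $n$,
where $n$ is greater than the depths of the schemes under
consideration. The term $M$ contains only disjunctions, and $N$ only
conjunctions. So $X$ is the only clause of $M$ and $Y$ the only
monomial of $N$, and we take $\alpha = X$ and $\beta = Y$.

\begin{lemma}
\label{count}
If a sequent $T$ contains $q$, and contains a full tie within one of
its propositions, then $\sigma T$ is at least as large as $\sigma T_0$,
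for every size.
\end{lemma}

\begin{proof}
The propositions of $T$ contain $q$, all the hidden atoms, an
implication, $|X| - 1$ disjunctions, and $|Y| - 1$ conjunctions. These
are all the symbols of $T_0$. \qed
\end{proof}

Let $r$ be a new atom and $E = r \vee \neg r$. As $\neg E$ is
equivalent to $\bot$, the propositions $\bot$, $E$, $\top$ form, up to
equivalence in $\Int$, a copy of the algebra $\{0,a,1\}$.

\subsection{Pure schemes: the classification}

\begin{theorem}[Classification]
\label{thclass}
For an intermediate logic $L$, the following are equivalent:
\begin{enumerate}
\item $L$ contains $\bd$;
\item for some size, a finite system of pure decreasing schemes, with
primitive negation and several conclusions, proves exactly the sequents
of $L$;
\item for some size, there is a bounded system for $L$ whose schemes
are pure and decreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
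That {\em 1.} implies {\em 2.} follows from Lemma \ref{bk} and, for
Classical Logic, from the usual Sequent Calculus with invertible rules,
each of which removes a connective. That {\em 2.} implies {\em 3.} is
immediate.

Assume {\em 3.}, and assume that $\bd$ is not in $L$. In $\Int$, the
proposition $E$ implies $\bd$, and $\bd \Rightarrow E$ is equivalent to
$E$. So $\bot$, $E$, $\bd$, $\top$ are distinct in the Lindenbaum
algebra of $L$, where they form a subalgebra isomorphic to
$\{0,a,b,1\}$. Hence $E$ is not in $L$, and $L$ is valid in this
four-element algebra.

By Lemma \ref{provable}, $\sigma T_0$ has a proof. By Lemma
\ref{lifting}, its last step is the image of an instance with
conclusion $T_0$. The scheme is pure and decreasing, so it duplicates
nothing. Thus no atom, not even $q$, occurs twice in a premise of this
instance.

Let $\tau$ map all the atoms of $T_0$ to $E$, and let $w$ map them all
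to $a$. A proposition $\tau G$ is equivalent to $\bot$, $E$, or $\top$,
according to whether $w(G)$ is $0$, $a$, or $1$. As $w(T_0) = a$, the
sequent $\tau T_0$ is not in $L$. The scheme is pure and admissible, so
$\tau T$ is not in $L$ for some premise $T$. Then $w(T) \neq 1$. On the
other hand, $\sigma T$ is in $L$, so $T$ has value $1$ for all good
valuations. The valuation $w^+$ is good, so $T$ is open for $w$. By
Lemma \ref{perturbation}, it follows that there is no compatible $Z$
such that $w^Z$ is good.

An atom of $\widehat{T}$ is in the trace of no side of a tie. If it
were some $x$ in $X$, the set $Z = \{x\}$ would be compatible. If it
were some $y$ in $Y$, the set $Z$ of all the atoms but $y$ would be
compatible. In both cases $w^Z(K) = a$ and $w^Z$ would be good. So
$\widehat{T} = q$, and the hypothesis of Lemma \ref{key} holds.

If a separating set $Z$ were compatible, then $Z \cup \{q\}$ would be
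compatible too, and $w^{Z \cup \{q\}}$ would be good. So $T$ contains a
full tie. This tie is not $T$ itself, which is open. By Lemma
\ref{count}, the premise $\sigma T$ is not smaller than the conclusion
$\sigma T_0$, a contradiction. \qed
\end{proof}

In particular, neither G\"odel-Dummett Logic nor even the four-valued
G\"odel logic has a finite system of pure decreasing schemes, while the
three-valued one, $L_1$, has.

\subsection{Atomic side conditions: Constructive Propositional Logic}

A scheme that is not pure may copy atoms, and it need only be sound
when these are indeed atoms. We cannot substitute for $q$ any more, and
we use a transformation of Kripke models instead.

\begin{theorem}[No automaton for a size]
\label{thint}
Whatever the size, there is no bounded system for $\Int$, pure or not,
whose schemes are all decreasing.
\end{theorem}

\begin{proof}
Assume there is one. Its instances copy only atoms. By Lemma
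\ref{lifting}, the last step of a proof of $\sigma T_0$ is the image of
an instance with conclusion $T_0$ and linear premises. In this
instance, the meta-variables for atoms all have the value $q$, since
the other atoms are too deep. So its image by the substitution
$$\tau x = (q \Rightarrow E) ~~(x \in X) \qquad
  \tau y = q \wedge E ~~(y \in Y) \qquad \tau q = q$$
is an instance as well. The sequent $\tau T_0$ is equivalent to $(q
\Rightarrow E) \Rightarrow (q \wedge E) \vdash q$. It is refuted by the
chain of three worlds that force the sets of atoms $\emptyset$,
$\{q\}$, $\{q,r\}$. Hence there is a linear premise $T$ such that
$\sigma T$ is in $\Int$ and $\tau T$ is not. Let $w = w_{X,Y}$.

\medskip
\noindent {\em No separating set is compatible.} Assume $Z$ is one, and
let $u = w^Z$. It is good, so $u(T) = 1$, and $w(T) = 1$ by Lemma
\ref{perturbation}. We show that $\tau T$ is valid in any Kripke model
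${\cal M}$.

At a world that forces $q$, a proposition $\tau G$ is equivalent to
$\bot$, $E$, or $\top$, according to whether $w(G)$ is $0$, $a$, or
$1$. So these worlds force $\tau T$. Let ${\cal M}'$ be formed with the
other worlds of ${\cal M}$, which now force no atom, and with the chain
of three worlds of $u$. A world $s$ that did not force $q$ is placed
\begin{itemize}
\item below the whole chain, if it did not force $q \Rightarrow E$;
\item below the last world of the chain only, if it forced $q
\Rightarrow E$ but not $\neg q$;
\item below no world of the chain, if it forced $\neg q$.
\end{itemize}
By persistence, this defines a Kripke model.

Let $G$ be a sub-proposition of $T$. Then $\tau G$ holds in ${\cal M}$
at all the worlds above $s$ that force $q$ if and only if $\sigma G$
holds in ${\cal M}'$ at all the worlds of the chain above $s$. Indeed,
$u(\sigma G) = u(G)$ and, by Lemma \ref{perturbation}, both conditions
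mean $w(G) = 1$ in the first case and $w(G) \neq 0$ in the second. Both
are void in the third.

It follows, by induction on $G$, that each such $s$ forces $\tau G$ in
${\cal M}$ if and only if it forces $\sigma G$ in ${\cal M}'$. For $q$
and the atoms of $Y$, neither is forced. Consider $x$ in $X$. As $x$
and $M$ fail outside the chain, $s$ forces $\sigma x = x \vee K$
exactly when $K$ holds on the part of the chain above $s$. As $u(K) =
a$, this happens exactly in the second and third cases, that is when
$s$ forced $\tau x$. Constants, conjunctions, and disjunctions are
immediate. For an implication or a negation, the induction hypothesis
deals with the worlds above $s$ common to both models, and the previous
paragraph deals with the others.

As $\sigma T$ is valid, so is $\tau T$. This is a contradiction.

\medskip
By Lemma \ref{key}, $T$ thus contains a full tie $G \Rightarrow H$, and
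this is its only tie.

\medskip
\noindent {\em This tie is not $T$ itself.} Let $x \in X$ and $v =
w^{\{x\}}$. Lemma \ref{perturbation} applies to $G$ and to $H$
separately, since they contain no tie. It gives $v(G) = b$ and $v(H) =
a$, so $v(G \Rightarrow H) = a$. But $v$ is good, so $v(T) = 1$.

\medskip
\noindent {\em The atom $q$ occurs in $T$.} Assume it does not. A
proposition without atoms is equivalent to $\top$ or $\bot$. So $G$ and
$H$ are equivalent to their traces, hence to $M$ and $N$, and $T$ is
equivalent to one of $\top$, $\bot$, $K$, $\neg K$, $\neg\neg K$. The
two valuations that map $X$ and $q$ to $1$, and the whole of $Y$ to $0$
or to $1$, are good. They give $K$ the values $0$ and $1$, and $T$ the
value $1$. So $T$ is equivalent to $\top$, and $\tau T$ is in $\Int$, a
contradiction.

\medskip
By Lemma \ref{count}, the premise $\sigma T$ is not smaller than the
conclusion $\sigma T_0$. \qed
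\end{proof}

Thus, among finite systems of schemes, an automaton for Constructive
Propositional Logic needs an order other than a size, as ${\cal D}$
does. One case is not settled by these results. Theorem \ref{thcopy}
assumes derivability and Theorem \ref{thint} assumes a size. We do not
know whether admissible schemes that are not derivable, such as that of
Example \ref{exadmissible}, can give a finite system for $\Int$ that is
not decreasing but makes no copy.

\begin{thebibliography}{99}

\bibitem{ATJ}
A. Akbar Tabatabai and R. Jalali. Universal proof theory: semi-analytic
rules and uniform interpolation. arXiv:1808.06258, 2018.

\bibitem{AFM}
A. Avellone, M. Ferrari, and P. Miglioli. Duplication-free tableau
calculi and related cut-free sequent calculi for the interpolable
propositional intermediate logics. {\em Logic Journal of the IGPL},
7(4):447--480, 1999.

\bibitem{BussIemhoff}
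S.R. Buss and R. Iemhoff. The depth of intuitionistic cut free proofs.
Manuscript, 2003.

\bibitem{CZ}
A. Chagrov and M. Zakharyaschev. {\em Modal Logic}. Oxford University
Press, 1997.

\bibitem{DowekJiang}
G. Dowek and Y. Jiang. Decidability, introduction rules, and automata.
arXiv:1601.01484, 2016.

\bibitem{Dyckhoff}
R. Dyckhoff. Contraction-free sequent calculi for intuitionistic logic.
{\em The Journal of Symbolic Logic}, 57(3):795--807, 1992.

\bibitem{FFF}
M. Ferrari, C. Fiorentini, and G. Fiorino. Contraction-free linear
depth sequent calculi for intuitionistic propositional logic with the
subformula property and minimal depth counter-models. {\em Journal of
Automated Reasoning}, 51(2):129--149, 2013.

\bibitem{Fiorino}
G. Fiorino. Space-efficient decision procedures for three interpolable
propositional intermediate logics. {\em Journal of Logic and
Computation}, 12(6):955--992, 2002.

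\bibitem{Ghilardi}
S. Ghilardi. Unification in intuitionistic logic. {\em The Journal of
Symbolic Logic}, 64(2):859--880, 1999.

\bibitem{Gurvich}
V.A. Gurvich. On repetition-free Boolean functions. {\em Uspekhi
Matematicheskikh Nauk}, 32(1):183--184, 1977.

\bibitem{HosoiOno}
T. Hosoi and H. Ono. The intermediate logics on the second slice. {\em
Journal of the Faculty of Science, University of Tokyo, Section IA},
17:457--461, 1970.

\bibitem{Hudelmaier}
J. Hudelmaier. An $O(n \log n)$-space decision procedure for
intuitionistic propositional logic. {\em Journal of Logic and
Computation}, 3(1):63--75, 1993.

\bibitem{Iemhoff}
R. Iemhoff. Uniform interpolation and the existence of sequent calculi.
{\em Annals of Pure and Applied Logic}, 170(11), 2019.

\bibitem{KLNSW}
M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson.
Combinatorial characterization of read-once formulae. {\em Discrete
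Mathematics}, 114:275--282, 1993.

\bibitem{Pitts}
A.M. Pitts. On an interpretation of second order quantification in
first order intuitionistic propositional logic. {\em The Journal of
Symbolic Logic}, 57(1):33--52, 1992.

\bibitem{Vorobev}
N.N. Vorob'ev. A new algorithm for derivability in the constructive
propositional calculus. {\em American Mathematical Society
Translations, Series 2}, 94:37--71, 1970.

\end{thebibliography}

\end{document}
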